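# A Sharp Limit to Variance Reduction in High-Dimensional Local Linear Regression under Uniform Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng and Peng reduced the variance of the $d$-variate local linear estimator, without changing its asymptotic bias, by combining fits at nearby points. This paper determines how much such combinations can gain when $d$ grows with the sample size $n$. The design is uniform, and the regression function is quadratic with bounded Hessian and Laplacian of order $d$. The kernel is a product of symmetric beta kernels, such as the Epanechnikov or biweight, and the expected number of observations per window is at least exponential in $d$. We consider combinations of at most exponentially many fits whose nonrandom weights reproduce quadratics and have Fourier transform bounded by one. All the Cheng–Peng estimators are of this kind.

If $(\log n)/d\to\infty$ and $(\log n)/d^2\to\gamma<\infty$, the largest efficiency of these combinations relative to the local linear estimator is an explicit function of $\gamma$, equal to one at $\gamma=0$. The averaged Cheng–Peng estimator with disjoint windows attains it if and only if $\gamma\le\frac14\log(16/5)$. An iterated version attains it for any given $\gamma$. We also locate the bandwidths below which the usual bias and variance formulas fail. In the lowest range, the variance of the local linear estimator is asymptotic to an explicit multiple of $1/d$.

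AMS subject classification: 62G08; 62G20; 60B20

Keywords. Curse of dimensionality, local linear regression, lower bound, phase transition, relative efficiency, variance reduction.

## 1 Introduction

Local linear regression is a standard smoothing method, valued for its simple bias and high minimax efficiency; see Fan (1993). With many covariates its variance is the main obstacle. Cheng and Peng (2006) proposed a remedy that lowers the variance by a factor exponential in the number of covariates, and Cheng, Peng and Wu (2007) treated the univariate case. The promised gain is largest in high dimensions, but the theory keeps the dimension fixed. We let the dimension grow and ask how large the gain can be.

Consider the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $X_i$ are independent and uniform on $[0,1]^d$. The errors are i.i.d., independent of the design, with mean zero and variance one. Given a kernel $K$ on $[-1,1]$ and a bandwidth $h$, let $\widehat m(x)$ be the intercept in the least squares regression of $Y_i$ on $X_i-x$ with weights $\prod_jK\{(X_{ij}-x_j)/h\}$. Its *window* is the cube $x+(-h,h)^d$. Bias, variance and mean squared error are always conditional on the design.

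Write $\mu_2=\int u^2K(u)\,du$ and $R(K)=\int K^2$, and let $M$ be the Hessian of $m$ at $x$. For fixed $d$, Ruppert and Wand (1994) obtained

$$\mathrm{Bias}\{\widehat m(x)\}\approx\tfrac12h^2\mu_2\operatorname{tr}M,\qquad \mathrm{Var}\{\widehat m(x)\}\approx\frac{R(K)^d}{nh^d}. \tag{1.1}$$

The estimators $\widetilde m_r$ and $\bar m$ of Cheng and Peng combine $3^d$ and $6^d$ fits. They keep the bias in (1.1) and multiply the variance by $S^d$, where $S=5/8$ and $S=5/16$ respectively when the windows are disjoint. After the bandwidths are optimized, the relative efficiency is $S^{-4d/(d+4)}$. This tends to $S^{-4}$, which is about 105 for $\bar m$. Iterating the construction makes $S$ as small as we please, so these formulas put no limit on the gain.

We show that there is a limit, and that it is governed by $(\log n)/d^2$. A variance reduction pays off through a smaller bandwidth. Below a critical bandwidth, however, each fit is dominated by about $d$ observations, and shrinking the window further increases its bias. Under conditions (A1)–(A3) below, this bias floor holds for every combination that is stable in the sense of Section 2.1. We compute the floor, construct combinations that reach it, and determine exactly when $\widetilde m_r$ and $\bar m$ with disjoint windows reach it.

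The closest earlier work that we know on growing dimension is Biroli and Mézard (2024). They found three regimes for kernel density estimators by relating them to the random energy model of Derrida (1981). The corresponding transitions for sums of random exponentials were established by Ben Arous, Bogachev and Molchanov (2005). Our two critical bandwidths have the same origin, and our truncated moment calculations are familiar from that subject.

Local linear regression brings two further difficulties. Each fit inverts a random matrix of growing order with very unequal weights, and exponentially many dependent fits are combined with signed coefficients. For the first we use, among other tools, the leave-one-out method of random matrix theory, as in Silverstein and Bai (1995).

Section 2 defines the combinations and gives the bias and variance results. Section 3 optimizes the bandwidth and states the lower bound. Section 4 compares efficiencies, and Section 5 contains the proofs.

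## 2 Methodology

### 2.1 Combinations of Local Linear Fits

A *combination* is an estimator

$$\widetilde m(x)=\sum_{k=1}^Nw_k\,\widehat m(x+h\tau_k),$$

where the weights $w_k$ and nodes $\tau_k\in\mathbb R^d$ are nonrandom, may depend on $d$, and satisfy

$$\sum_kw_k=1,\qquad\sum_kw_k\tau_k=0,\qquad\sum_kw_k\tau_k\tau_k^T=0. \tag{2.1}$$

We call it *stable* if $\log N=O(d)$ and

$$\Big|\sum_kw_k\exp(\mathrm i\,\zeta^T\tau_k)\Big|\le1\quad\text{for all }\zeta\in\mathbb R^d. \tag{2.2}$$

By Plancherel's theorem, (2.2) says that combining translates in this way increases the $L^2$ norm of no kernel. The estimator $\widehat m$ is itself stable, with $N=1$.

Cheng and Peng start from the univariate nodes $(k-1-r)\delta$, $k=0,1,2$, where $|r|\le1$ and $\delta>0$, and the weights

$$A_0=r(r-1)/2,\qquad A_1=1-r^2,\qquad A_2=r(r+1)/2.$$

These are also the coefficients of the scheme of Lax and Wendroff (1960), whose stability identity is

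$$\Big|\sum_kA_ke^{\mathrm ik\zeta}\Big|^2=1-4r^2(1-r^2)\sin^4(\zeta/2).$$

Conditions (2.1) and (2.2) are preserved by tensor products, averages and convolutions. Hence all the Cheng–Peng estimators are stable, for every $\delta$.

A *separated product rule* is the $d$-fold tensor product of a fixed univariate rule that satisfies (2.1) and (2.2), has nodes at least 2 apart, and has weights $A_k$ with

$$\max_kA_k^2\le S/\sqrt2,\qquad\text{where } S=\sum_kA_k^2. \tag{2.3}$$

Its windows are disjoint. We use three examples.

- The estimator $\widetilde m_r$, with $r=1/\sqrt2$ in each coordinate and $\delta\ge2$, has $S=5/8$ and $\max A_k^2/S=(3+2\sqrt2)/10<1/\sqrt2$.
- The estimator $\bar m$ averages over $r=\pm1/\sqrt2$ in each coordinate. For $\delta\ge2/(\sqrt2-1)$ it is a separated product rule with $S=5/16$.
- Convolving $j$ three-point rules with $r=1/\sqrt2$ and $\delta=2,6,\dots,2\cdot3^{j-1}$ gives a separated product rule with $S=(5/8)^j$. We call it the *$j$-fold iterated rule*.

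### 2.2 Conditional Bias and Variance

Limits are taken as $d\to\infty$ with $n=n(d)$, and $\|\cdot\|$ denotes the operator norm. The conditions are as follows.

(A1) $K$ is the probability density proportional to $(1-u^2)^p$ on $[-1,1]$, for a fixed $p>0$.

(A2) The model is that of Section 1, $x$ is the centre of the cube, and $m$ is a quadratic polynomial with $\|M\|\le1$ and $|\operatorname{tr}M|\ge c_0d$ for a fixed $c_0>0$.

(A3) $(\log n)/d\to\infty$, the bandwidth is nonrandom with $\liminf n^{1/d}h>1/2$, and all windows used lie in $[0,1]^d$.

The Epanechnikov and biweight kernels have $p=1$ and $p=2$. Under (A2) there is no Taylor remainder, so any failure of (1.1) is caused by the random design. A window contains $n(2h)^d$ observations on average. If $\limsup n^{1/d}h<1/2$, it is empty with probability tending to one.

Measure the bandwidth by

$$a_d=d^{-1}\log(nh^d),\qquad\text{so that}\qquad h=e^{a_d}n^{-1/d}.$$

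For $q\ge0$ put

$$\psi(q)=\log\int_{-1}^1K^q,\qquad H(q)=\psi(q)-q\psi'(q).$$

The function $\psi$ is strictly convex, with $\psi(1)=0$ and $\psi(2)=\log R(K)$. The number $H(q)$ is the entropy of the density $K_q=K^qe^{-\psi(q)}$, and it decreases strictly from $\log2$ to $-\infty$.

When $a_d\to a\in(-\log2,\infty]$, define $\beta$, $b$ and $\sigma^2$ by

$$a+H(\beta)=0,\qquad b=\min(\beta,1),\qquad\sigma^2=\int u^2K_b(u)\,du=\frac1{2pb+3},$$

with $\beta=\infty$ if $a=\infty$. The two critical values of $a$ are

$$a^{(1)}=-H(1)=\psi'(1),\qquad a^{(2)}=-H(2).$$

For the Epanechnikov kernel they correspond to $n^{1/d}h=3e^{-5/3}\approx0.567$ and $n^{1/d}h=15e^{-47/15}\approx0.654$.

**Theorem 1.** Assume (A1)–(A3) and $a_d\to a\in(-\log2,\infty]$. Every stable combination is well defined with probability tending to one, and

$$\mathrm{Bias}\{\widetilde m(x)\}=\tfrac12h^2\operatorname{tr}M\,\{\sigma^2+o_p(1)\}.$$

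Thus the bias formula in (1.1) is correct when $a\ge a^{(1)}$ and understates the size of the bias otherwise. For the variances, write

$$\phi(q)=(q-1)a-\psi(q).$$

**Theorem 2.** Assume (A1)–(A3) and $a_d\to a\in(-\log2,\infty)$. Then, in probability,

$$-\frac1d\log\mathrm{Var}\{\widehat m(x)\}\to\max_{1\le q\le2}\frac{2\phi(q)}q=\begin{cases}0,&a\le a^{(1)},\\2\{a-\psi'(\beta)\},&a^{(1)}\le a\le a^{(2)},\\a-\log R(K),&a\ge a^{(2)}.\end{cases} \tag{2.4}$$

If $a<a^{(1)}$, then moreover

$$d\cdot\mathrm{Var}\{\widehat m(x)\}\to\frac{1-\beta}\beta\quad\text{in probability.} \tag{2.5}$$

The variance formula in (1.1) therefore has the correct exponential rate exactly when $a\ge a^{(2)}$. Below that value it is too large by an exponential factor.

**Theorem 3.** Under the conditions of Theorem 2, a separated product rule satisfies

$$-\frac1d\log\mathrm{Var}\{\widetilde m(x)\}\to-\log S+\max_{1\le q\le2}\phi(q)\quad\text{in probability.} \tag{2.6}$$

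By (2.4) and (2.6), the variance ratio is $S^de^{o_p(d)}$ when $a\le a^{(1)}$ or $a\ge a^{(2)}$. Between the critical values it is exponentially larger than $S^d$.

## 3 Bandwidth Selection

Normalize the mean squared error as

$$\mathcal R=\frac{4n^{4/d}}{(\operatorname{tr}M)^2}\,\mathrm{MSE}.$$

We say that an estimator has *optimal risk* $\varrho$ if, for each $\epsilon>0$, we have $P(\mathcal R\ge\varrho-\epsilon)\to1$ for every bandwidth sequence satisfying (A3), and $P(\mathcal R\le\varrho+\epsilon)\to1$ for some such sequence. Define

$$\widehat a=\inf_{1<q\le2}\frac{\psi(q)+2q\gamma}{q-1},\qquad\widetilde a_S=\inf_{1<q\le2}\frac{\psi(q)+(4\gamma+\log S)_+}{q-1}. \tag{3.1}$$

The following theorem contains the lower bound and its attainment.

**Theorem 4.** Assume (A1)–(A3) and $(\log n)/d^2\to\gamma\in[0,\infty)$.

(i) Every stable combination, with any bandwidth sequence satisfying (A3), has
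$$\mathcal R\ge\mu_2^2\exp\{4a^{(1)}\}-o_p(1).$$

(ii) The local linear estimator has optimal risk $\mu_2^2\exp(4\widehat a)$.

(iii) A separated product rule has optimal risk $\mu_2^2\exp(4\widetilde a_S)$. This equals the bound in (i) if and only if $4\gamma\le\log(1/S)$.

The optimal risks are approached by $h=e^an^{-1/d}$ with $a$ slightly above $\widehat a$ or $\widetilde a_S$. In contrast, the fixed-dimension bandwidth in equations (3.1) and (3.2) of Cheng and Peng has $a=4\gamma+\log\{SR(K)\}$. For $\bar m$ with disjoint windows and the Epanechnikov kernel, this is below $-\log2$ whenever $\gamma<\frac14\log(8/3)\approx0.245$. Each window is then empty with probability tending to one.

## 4 Comparisons

### 4.1 Relative Efficiencies

Define the efficiency of a combination as the optimal risk of $\widehat m$ divided by its own.

**Corollary.** Under the conditions of Theorem 4, the largest efficiency of a stable combination is

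$$E^*(\gamma)=\exp\Big[4\inf_{1<q\le2}\frac{\psi(q)+2q\gamma}{q-1}-4\psi'(1)\Big].$$

In particular $E^*(0)=1$. The $j$-fold iterated rule attains $E^*(\gamma)$ whenever $j\log(8/5)\ge4\gamma$. With disjoint windows, $\widetilde m_r$ attains it if and only if $\gamma\le\frac14\log(8/5)$, and $\bar m$ does so if and only if $\gamma\le\frac14\log(16/5)$.

So, under these conditions, no stable combination gains anything when $\log n=o(d^2)$. Up to $n=(16/5)^{d^2/4}$, none improves on $\bar m$ in the limit.

The formulas simplify over most of the range. Let $D=\psi'(2)-\psi(2)$. Differentiation shows that the first infimum in (3.1) is attained at $q=2$ when $2\gamma\ge D$, and the second when $4\gamma+\log S\ge D$. Under the first condition,

$$E^*(\gamma)=e^{16\gamma}\{R(K)e^{H(1)}\}^4.$$

Under both, a separated product rule has efficiency $S^{-4}$, which is the limit of the formula of Cheng and Peng.

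For the Epanechnikov kernel, $D=\log5-47/30\approx0.0428$ and $\{R(K)e^{H(1)}\}^4=(e^{5/3}/5)^4\approx1.257$. The efficiencies of $\widetilde m_r$ and $\bar m$ are therefore not monotone in $\gamma$. Each follows the upper bound until it exceeds $S^{-4}$ by about 26%, and then returns to $S^{-4}$; see Table 1.

Table 1: Limiting efficiencies for the Epanechnikov kernel and disjoint windows.

| $\gamma$ | $\widetilde m_r$ | $\bar m$ | Upper bound $E^*(\gamma)$ |
|---|---|---|---|
| 0 | 1 | 1 | 1 |
| 0.05 | 2.80 | 2.80 | 2.80 |
| $\frac14\log(8/5)\approx0.118$ | 8.24 | 8.24 | 8.24 |
| 0.2 | 6.55 | 30.8 | 30.8 |
| $\frac14\log(16/5)\approx0.291$ | 6.55 | 131.8 | 131.8 |
| 0.4 | 6.55 | 104.9 | 756.7 |

### 4.2 Scope of the Bound

Theorem 4(i) concerns stable combinations. It does not restrict methods that remove the quadratic bias, such as local quadratic fitting. It does cover overlapping windows, but we have not found the exact efficiency of the Cheng–Peng estimators in that case. The borderline bandwidths with $n^{1/d}h\to1/2$ are excluded by (A3). The entries of Table 1 are limits, and no rate of convergence is claimed.

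## 5 Proofs

Constants $c,C>0$ do not depend on $d$ and may change from line to line. We write $A\preceq B$ if $B-A$ is positive semidefinite. The following known results are used.

- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). Let $u$ have independent centred coordinates in $[-1,1]$ with variance $\sigma^2$. If $\|A\|\le1$ and $0<\epsilon\le1$, then $P(|u^TAu-\sigma^2\operatorname{tr}A|>\epsilon d)\le2e^{-c\epsilon^2d}$.
- **Maximum of a density** (Bobkov and Chistyakov, 2014). Let $\mathsf M(Z)$ be the essential supremum of the density of $Z$. Independent vectors $Z_i$ in $\mathbb R^d$ satisfy $\mathsf M(\sum Z_i)^{-2/d}\ge e^{-1}\sum\mathsf M(Z_i)^{-2/d}$.
- **Bernstein's inequality.** If independent variables satisfy $\sum_iE|Z_i|^k\le2^kk!\,\Lambda$ for all $k\ge2$, then $P(|\sum_i(Z_i-EZ_i)|>\epsilon\Lambda)\le2e^{-\epsilon^2\Lambda/20}$ for $0<\epsilon\le1$.
- **Nets.** The unit sphere of $\mathbb R^k$ has an $\epsilon$-net with at most $(1+2/\epsilon)^k$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net.

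We first record a bound on $\psi''$. Since $\int_{-1}^1(1-u^2)^s\,du=\sqrt\pi\,\Gamma(s+1)/\Gamma(s+3/2)$, the integral formula for the trigamma function gives

$$\psi''(q)=p^2\int_0^\infty\frac{te^{-(pq+3/4)t}}{2\cosh(t/4)}\,dt\le\frac{p^2}{2(pq+3/4)^2}. \tag{5.1}$$

Hence $-H'(q)=q\psi''(q)\le1/(2q)$, and

$$H(1)-H(2)\le\tfrac12\log2. \tag{5.2}$$

For a fit at a point $\alpha$, put

$$U_i=(X_i-\alpha)/h,\qquad W(u)=\prod_jK(u_j),\qquad W_i=W(U_i),\qquad z_i=(1,U_i^T)^T.$$

Sums over $i$ run over the observations in the window. Thus $E\sum_i\varphi(U_i)=e^{da_d}\int_{(-1,1)^d}\varphi$ for integrable $\varphi$. With $G=\sum_iW_iz_iz_i^T$ and $e_0=(1,0,\dots,0)^T$,

$$\widehat m(\alpha)=\sum_i\ell_iY_i,\qquad\ell_i=W_iz_i^TG^{-1}e_0.$$

The vector $\ell$ minimizes $\sum_iy_i^2/W_i$ subject to $\sum_iy_iz_i=e_0$, and the minimum is $e_0^TG^{-1}e_0$.

Let $P_q$ be the product measure with marginal density $K_q$, and let

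$$T_q=\{u:|\log W(u)-d\psi'(q)|\le d^{2/3}\}.$$

Chebyshev's inequality gives $P_q(T_q)\to1$. On $T_q$ the density of $P_q$ is $e^{-dH(q)+o(d)}$. So $T_q$ has volume $e^{dH(q)+o(d)}$, and the uniform law on $T_q$ is at most $e^{o(d)}P_q$.

For $t>0$ put $g_t=W/(t+W)$ and $\Lambda(t)=E\sum_ig_t(U_i)$. Let $\pi_t$ be the probability measure with density proportional to $g_t$. The function $\Lambda$ decreases continuously from $n(2h)^d$ to zero, so for large $d$ there is a unique $\kappa$ with

$$\Lambda(\kappa)=d.$$

Write $g_i=g_\kappa(U_i)$ and $\theta_d=\{a_d+\psi(b)\}/b$. For fixed $s>0$, the ratio $g_{s\kappa}/g_\kappa$ lies between $1$ and $1/s$. The next two lemmas assume the conditions of Theorem 1.

**Lemma 1.** We have $\log\kappa=d\theta_d+o(d)$. For fixed $s,\epsilon>0$,

$$\sup_{\|A\|\le1}\pi_{s\kappa}\big(|u^TAu-\sigma^2\operatorname{tr}A|>\epsilon d\big)\to0, \tag{5.3}$$

$$\Lambda(s\kappa)/d\to s^{-b}. \tag{5.4}$$

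**Proof.** From $g_\kappa\le(W/\kappa)^b$ we get $d\le(e^{d\theta_d}/\kappa)^b$, so $\log\kappa\le d\theta_d$. For $0<q<\beta$, integration over $T_q$ gives

$$d\ge e^{d\{a_d+H(q)\}+o(d)}\min\{1,e^{d\psi'(q)}/\kappa\}.$$

Since $a+H(q)>0$, the minimum must eventually be its second entry. Therefore

$$\log\kappa\ge d\{a_d+H(q)+\psi'(q)\}-o(d).$$

If $\beta>1$, take $q=1$, for which the expression in braces is $a_d=\theta_d$. If $\beta\le1$, let $q\uparrow\beta$ and use $\theta_d\to\psi'(\beta)$. This proves the first assertion.

The same bound on $g_\kappa$ gives $\pi_\kappa\le(e^{d\theta_d}/\kappa)^bP_b=e^{o(d)}P_b$. Also $\pi_{s\kappa}\le\max(s,1/s)\pi_\kappa$. The Hanson–Wright inequality now yields (5.3).

For (5.4), note that $\partial_jg_t=-2pu_j(1-u_j^2)^{-1}g_t(1-g_t)$. Integrating $\sum_j\partial_j\{u_j(1-u_j^2)g_t\}$ over the cube gives

$$\int(d-3|u|^2)\,d\pi_t=2p\int|u|^2(1-g_t)\,d\pi_t.$$

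Take $t=s\kappa$. The ratio $|u|^2/d$ is bounded, and by (5.3) it tends to $\sigma^2$ in $\pi_t$-probability. Hence

$$-\frac{t\Lambda'(t)}{\Lambda(t)}=\int(1-g_t)\,d\pi_t\to\frac{1-3\sigma^2}{2p\sigma^2}=b.$$

The left side lies in $[0,1]$. Integration with respect to $\log s$ and bounded convergence prove (5.4). ∎

Put $J(y)=\kappa\sum_iy_i^2/W_i$. The next lemma has a failure probability small enough to control exponentially many fits at once.

**Lemma 2.** For every $L>0$ there is $C$ such that, for large $d$, the following hold with probability at least $1-e^{-Ld}$:

$$C^{-1}dI\preceq\sum_ig_iz_iz_i^T\preceq CdI,\qquad G\succeq C^{-1}d\kappa I, \tag{5.5}$$

$$|y|^2\le C\Big\{J(y)+d^{-1}\Big|\sum_iy_iz_i\Big|^2\Big\}\quad\text{for all }y, \tag{5.6}$$

$$\sum_i\ell_i^2/g_i\le C/d,\qquad|\ell_i|\le C\min(1,W_i/\kappa)\quad\text{for all }i. \tag{5.7}$$

The assertion about (5.5) also holds for a sample of size $n-1$, with the same $h$ and $\kappa$.

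**Proof.** It suffices to give each of finitely many exceptional events an arbitrarily large exponential rate.

*Proof of (5.5).* Let $t=s\kappa$. Under $\pi_t$, the signs of the coordinates are independent and fair given their absolute values. For a unit vector $v$ and $z=(1,u^T)^T$, Khintchine's inequality gives $\int(v^Tz)^{2k}d\pi_t\le2^kk!$. Since $g_t\le1$, Bernstein's inequality applies to $\sum_ig_t(U_i)(v^Tz_i)^2$ with $\Lambda=\Lambda(t)$.

By symmetry and (5.3),

$$E\sum_ig_t(U_i)z_iz_i^T=\Lambda(t)\operatorname{diag}\big[1,\{\sigma^2+o(1)\}I_d\big].$$

A $1/4$-net shows that the random matrix is within $\sigma^2\Lambda(t)/2$ of its mean, except with probability $2\cdot9^{d+1}e^{-c\Lambda(t)}$. Here $c$ does not depend on $s$. By (5.4), a small fixed $s$ gives any required rate. Now (5.5) follows because $g_t$ and $g_\kappa$ are comparable and $W_i\ge\kappa g_i$. Removing one observation only multiplies the mean by $1-1/n$.

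*Proof of (5.6).* If $a=\infty$, then $W\le\kappa$ everywhere for large $d$, and $|y|^2\le J(y)$. Suppose $a<\infty$. Fix a small $\epsilon_1>0$ and choose $t$ so that $E\#\{i:W_i>t\}=\epsilon_1d$. Call these observations heavy and the others light.

Since $\Lambda(t)\ge\epsilon_1d/2$, (5.4) gives $t\le C\kappa$. Light observations thus have $W_i/\kappa\le Cg_i\le C$. By (5.5) and the Cauchy–Schwarz inequality,

$$\sum_{\rm light}y_i^2\le CJ(y),\qquad\Big|\sum_{\rm light}y_iz_i\Big|^2\le CdJ(y). \tag{5.8}$$

The number $k$ of heavy observations exceeds $d/2$ with probability at most $(2e\epsilon_1)^{d/2}$. Condition on their indices, with $1\le k\le d/2$, and let $\mathbf U$ be the $d\times k$ matrix with columns $U_i$. These columns are independent and uniform on $\{W>t\}$, with density $e^{da_d}/(\epsilon_1d)\le e^{d(a+1)}$.

Given their absolute values, the entries of $\mathbf U$ are independent, symmetric and bounded by one. Hoeffding's inequality and nets give $\|\mathbf U\|\le C_1\sqrt d$, with any required rate if $C_1$ is large.

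For a fixed unit vector $v$, the Bobkov–Chistyakov inequality bounds the density of $\mathbf Uv$ by $e^{d(a+3/2)}$. A ball of radius $\rho\sqrt d$ has volume at most $(2\pi e\rho^2)^{d/2}$, so

$$P(|\mathbf Uv|\le2\epsilon_2\sqrt d)\le(C_2\epsilon_2)^d.$$

Take a union bound over an $(\epsilon_2/C_1)$-net, which has at most $(3C_1/\epsilon_2)^{d/2}$ points. Outside a further event of probability $(3C_1C_2^2\epsilon_2)^{d/2}$, we obtain $|\mathbf Uv|\ge\epsilon_2\sqrt d\,|v|$ for all $v$. Choose $\epsilon_2$ small. Then

$$\epsilon_2^2d\sum_{\rm heavy}y_i^2\le\Big|\sum_{\rm heavy}y_iz_i\Big|^2\le2\Big|\sum_iy_iz_i\Big|^2+2\Big|\sum_{\rm light}y_iz_i\Big|^2,$$

and (5.8) gives (5.6).

*Proof of (5.7).* By (5.5), $J(\ell)=\kappa e_0^TG^{-1}e_0\le C/d$. Then (5.6) gives $|\ell|^2\le C/d$. The first bound follows from $1/g_i=1+\kappa/W_i$. The second follows from $|\ell_i|\le|\ell|$ and $|\ell_i|\le W_i\sqrt{d+1}\,\|G^{-1}\|$. ∎

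**Proof of Theorem 1.** Put $Q(u)=u^TMu/\operatorname{tr}M-\sigma^2$. By (A2), $Q$ is bounded on $[-1,1]^d$, uniformly in $d$. Since $m$ is quadratic and $\sum_i\ell_iz_i=e_0$,

$$\mathrm{Bias}\{\widehat m(\alpha)\}=\tfrac12h^2\operatorname{tr}M\Big\{\sigma^2+\sum_i\ell_iQ(U_i)\Big\}. \tag{5.9}$$

Choose $L$ with $Ne^{-Ld}\to0$, and fix $\epsilon>0$. The sum $\sum_ig_iQ(U_i)^2$ has independent, bounded, nonnegative terms, and its mean is $o(d)$ by (5.3). Chernoff's bound shows that it exceeds $\epsilon d$ with probability at most $\{o(1)\}^{c\epsilon d}$, which is eventually below $e^{-Ld}$.

Call $\alpha$ good if this sum is at most $\epsilon d$ and the conclusions of Lemma 2 hold. At a good point,

$$\Big|\sum_i\ell_iQ(U_i)\Big|^2\le\sum_i\frac{\ell_i^2}{g_i}\sum_ig_iQ(U_i)^2\le C\epsilon,$$

where $C$ does not depend on $\epsilon$. With probability tending to one, all $N$ points $x+h\tau_k$ are good, and in particular all the fits exist.

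The triangle inequality is not enough to finish, because $\sum|w_k|$ can be exponentially large. We use translation invariance instead. Identify the cube with the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let windows wrap around. This changes nothing at the points $x+h\tau_k$.

Define $\Delta(\alpha)=\sum_i\ell_iQ(U_i)$ at good points of $\mathbb T$, and $\Delta(\alpha)=0$ elsewhere. The law of this random field is translation invariant. Parseval's identity and (2.2) give

$$E\Big|\sum_kw_k\Delta(x+h\tau_k)\Big|^2=E\int_{\mathbb T}\Big|\sum_kw_k\Delta(\alpha+h\tau_k)\Big|^2d\alpha\le E\int_{\mathbb T}\Delta^2\le C\epsilon.$$

By (2.1), $\sum_kw_km(x+h\tau_k)=m(x)$ and $\sum_kw_k=1$. The theorem follows from (5.9), since $\epsilon$ is arbitrary. ∎

**Proof of (2.4) and Theorem 3.** Treat $\widehat m$ as a rule with one node and $S=1$. Let the subscript $k$ refer to the fit at $x+h\tau_k$. As the windows are disjoint, the variance is

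$$V=\sum_kw_k^2\sum_i\ell_{ki}^2,\qquad\text{with }\sum_kw_k^2=S^d.$$

Let $\theta=\lim\theta_d$, which is $\psi'(\beta)$ if $\beta\le1$ and $a$ if $\beta\ge1$.

The derivative of $\phi(q)/q$ is $\{a+H(q)\}/q^2$. Its maximum on $[1,2]$ is therefore attained at the point nearest to $\beta$, which gives the three expressions in (2.4). If $\beta\le1$, convexity of $\psi$ shows that $\max_{[1,2]}\phi=0$ as well.

*Upper bounds.* With probability tending to one, Lemma 2 holds at every node. Then $V\le CS^d/d$, which suffices for $\beta\le1$.

For $\beta>1$ and $1\le q\le2$, Lemma 1 gives $E\sum_i(W_i/\kappa)^q=e^{-d\phi(q)+o(d)}$. By (5.7),

$$V\le C\sum_kw_k^2\sum_i(W_{ki}/\kappa)^q.$$

For a single fit we also have $V^{q/2}\le\sum_i|\ell_i|^q\le C\sum_i(W_i/\kappa)^q$. Markov's inequality gives the upper bounds on $V$ in (2.6) and (2.4).

*Lower bounds.* Let $\eta=\log(S/\max A_k^2)$, with $\eta=0$ for a single fit. We claim that for every $q>0$ with $a+H(q)+\eta>0$,

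$$d^{-1}\log V\ge\log S+a+H(q)+2\min\{0,\psi'(q)-\theta\}-o_p(1). \tag{5.10}$$

Consider the weighted count

$$Z=S^{-d}\sum_kw_k^2\sum_i1\{U_{ki}\in T_q\}.$$

Its mean is $e^{d\{a+H(q)\}+o(d)}$. The observations contribute independently, and each contributes at most $e^{-\eta d}$. Hence the variance of $Z$ is at most $e^{-\eta d}EZ=o\{(EZ)^2\}$, and $Z/EZ\to1$ in probability.

Fix $\epsilon>0$ and a pair $(k,i)$, and condition on $U_{ki}\in T_q$. Let $G'$ be the matrix $G$ of the $k$th fit without observation $i$. It is independent of $U_{ki}$. With probability tending to one,

$$G'\succeq C^{-1}d\kappa I,\qquad e_0^TG'e_0\le\kappa e^{\epsilon d}.$$

The first bound is from Lemma 2. The second follows from $(\sum_jW_j)^b\le\sum_jW_j^b$ and $E\sum_j(W_j/\kappa)^b=e^{o(d)}$. Thus $v=G'^{-1}e_0$ has first coordinate $v_0\ge1/(e_0^TG'e_0)\ge e^{-\epsilon d}/\kappa$.

If all other coordinates of $v$ are at most $v_0/(2d)$ in absolute value, then $v^Tz\ge v_0/2$ throughout the window. Otherwise, integrating first over the coordinate of $u$ with the largest coefficient gives

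$$P_q(|v^Tz|<e^{-\epsilon d}v_0)\le Cde^{-\epsilon d}.$$

The law of $U_{ki}$ is at most $e^{o(d)}P_q$. In both cases, therefore, $|v^Tz_{ki}|\ge e^{-2\epsilon d}/\kappa$ with probability tending to one. On these events the Sherman–Morrison formula gives, for large $d$,

$$|\ell_{ki}|=\frac{W_{ki}|v^Tz_{ki}|}{1+W_{ki}z_{ki}^TG'^{-1}z_{ki}}\ge e^{-3\epsilon d}\min(1,W_{ki}/\kappa).$$

The conditional probability that this fails is the same for all pairs and tends to zero. The failing pairs thus contribute $o_p(EZ)$ to $Z$. Summing $w_k^2\ell_{ki}^2$ over the other pairs and letting $\epsilon\downarrow0$ proves (5.10).

It remains to choose $q$. If $\beta\le1$, let $q\uparrow\beta$. The bound in (5.10) tends to $\log S$, as required.

Suppose $\beta>1$ and consider a single fit. Convexity gives $a-\psi'(\beta)=(\beta-1)\psi'(\beta)-\psi(\beta)\ge0$. Letting $q\uparrow\min(\beta,2)$ in (5.10) gives $2\{\psi'(\beta)-a\}$ if $\beta\le2$, and $\psi(2)-a$ if $\beta>2$. This proves (2.4).

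For a separated product rule with $\beta>1$, let $q$ maximize $\phi$ on $[1,2]$. By (2.3) and (5.2),

$$a+H(q)+\eta>-H(1)+H(2)+\tfrac12\log2\ge0,$$

so (5.10) applies. Either $\psi'(q)=a$, or $q=2$ and $\psi'(2)\le a$. In both cases the bound in (5.10) is $\log S-\phi(q)$. This proves (2.6). ∎

**Proof of (2.5).** We obtain $d|\ell|^2$ as the derivative at zero of

$$f(t)=d\min\Big\{J(y)+t|y|^2:\sum_iy_iz_i=e_0\Big\},\qquad t\ge0.$$

*The limit of $f(t)$ for fixed $t>0$.* Constants in this step may depend on $t$. Put

$$\omega_i=\frac{W_i}{\kappa+tW_i}=\frac{g_{\kappa/t}(U_i)}t,\qquad F=\sum_i\omega_iU_iU_i^T,\qquad\Pi_{ij}=\sqrt{\omega_i\omega_j}\,U_i^TF^{-1}U_j.$$

By (5.5), $F\succeq cdI$ with probability tending to one. The matrix $\Pi$ is then an orthogonal projection of rank $d$. Since $f(t)=d\,e_0^T(\sum_i\omega_iz_iz_i^T)^{-1}e_0$, the Schur complement formula gives

$$\frac d{f(t)}=\sum_i\omega_i(1-\Pi_{ii})-\sum_{i\ne j}\sqrt{\omega_i\omega_j}\,\Pi_{ij}. \tag{5.11}$$

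Independent reflections $U_i\mapsto\pm U_i$ preserve the law of the sample and leave $F$ unchanged. Averaged over these reflections, the last sum has mean zero and second moment at most $2t^{-2}\sum_{i,j}\Pi_{ij}^2=2d/t^2$. It is therefore $o_p(d)$.

Let $F_i=F-\omega_iU_iU_i^T$, $\xi_i=U_i^TF_i^{-1}U_i$ and $\bar\xi=\sigma^2\operatorname{tr}F^{-1}$. Then $\Pi_{ii}=\omega_i\xi_i/(1+\omega_i\xi_i)$. We claim that

$$E\sum_i\omega_i\min(1,|\xi_i-\bar\xi|)=o(d), \tag{5.12}$$

where the minimum is read as one if $F_i$ is singular.

The left side equals $t^{-1}\Lambda(\kappa/t)=O(d)$ times the mean of $\min(1,|\xi_1-\bar\xi|)$, computed with $U_1$ drawn from $\pi_{\kappa/t}$ independently of the other observations. With probability tending to one, $F_1\succeq cdI$. Then (5.3) gives $\xi_1-\sigma^2\operatorname{tr}F_1^{-1}=o_p(1)$. Also $0\le\operatorname{tr}F_1^{-1}-\operatorname{tr}F^{-1}\le\|F_1^{-1}\|=O(1/d)$. This proves (5.12).

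When $F\succeq cdI$, we have $\Pi_{ii}\le C\omega_i$ and $\bar\xi\le C$. Consequently

$$\Big|\Pi_{ii}-\frac{\omega_i\bar\xi}{1+\omega_i\bar\xi}\Big|\le C\omega_i\min(1,|\xi_i-\bar\xi|).$$

Define the increasing function

$$\Phi(\xi)=\frac1d\sum_i\frac{\omega_i\xi}{1+\omega_i\xi}=\frac\xi{t+\xi}\cdot\frac1d\sum_ig_{\kappa/(t+\xi)}(U_i).$$

From $\sum_i\Pi_{ii}=d$, (5.11) and (5.12) we obtain

$$\Phi(\bar\xi)=1+o_p(1),\qquad1/f(t)=\Phi(\bar\xi)/\bar\xi+o_p(1).$$

For each fixed $\xi>0$, (5.4) and Chebyshev's inequality give $\Phi(\xi)\to\xi(t+\xi)^{\beta-1}$ in probability. This limit increases strictly from zero to infinity. Hence $\bar\xi$ and $f(t)$ both converge in probability to the root $\xi(t)$ of $\xi(t+\xi)^{\beta-1}=1$. Implicit differentiation gives

$$\xi(t)=1+t(1-\beta)/\beta+O(t^2).$$

*Passage to $t=0$.* Work on the event of Lemma 2, with constants that do not depend on $t$. Let $\ell^t$ be the minimizer defining $f(t)$, so that $\ell^0=\ell$. The two minimizing properties give

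$$td|\ell^t|^2\le f(t)-f(0)\le td|\ell|^2,\qquad J(\ell^t-\ell)=J(\ell^t)-J(\ell)\le t|\ell|^2\le Ct/d.$$

Since $\sum_i(\ell_i^t-\ell_i)z_i=0$, (5.6) yields $|\ell^t-\ell|^2\le Ct/d$. Therefore

$$\big|f(t)-f(0)-td|\ell|^2\big|\le Ct^{3/2}.$$

Applying this at $t$ and $2t$ gives

$$d|\ell|^2=\frac{\xi(2t)-\xi(t)}t+O(\sqrt t)+o_p(1).$$

Let $d\to\infty$ and then $t\downarrow0$. As $\mathrm{Var}\{\widehat m(x)\}=|\ell|^2$, this proves (2.5) and completes Theorem 2. ∎

**Proof of Theorem 4.** For the lower bounds we may pass to a subsequence on which $a_d\to a\in(-\log2,\infty]$. If $V$ denotes the variance, Theorem 1 gives

$$\mathcal R=e^{4a_d}\{\sigma^2+o_p(1)\}^2+e^{4\gamma d+o(d)}V. \tag{5.13}$$

If $a=\infty$, then $\mathcal R\to\infty$ in probability. Assume $a<\infty$ and put $B(a)=e^{2a}\sigma^2$.

For $a\ge a^{(1)}$, $B(a)=e^{2a}\mu_2$ is increasing. For $a\le a^{(1)}$, we have $\log B=-2H(\beta)-\log(2p\beta+3)$. By (5.1), its derivative in $\beta$ is

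$$2\beta\psi''(\beta)-\frac{2p}{2p\beta+3}\le p\Big\{\frac{p\beta}{(p\beta+3/4)^2}-\frac1{p\beta+3/2}\Big\}<0.$$

Since $\beta$ increases with $a$, the function $B$ has its minimum at $a^{(1)}$. This proves (i).

Convexity gives $\inf_{1<q\le2}\psi(q)/(q-1)=a^{(1)}$. Hence $\widehat a\ge a^{(1)}$, with equality exactly when $\gamma=0$. Likewise $\widetilde a_S\ge a^{(1)}$, with equality exactly when $4\gamma+\log S\le0$. For every fixed $a>-\log2$, the bandwidth $e^an^{-1/d}$ tends to zero, so it satisfies (A3) for $\widehat m$ and for each separated product rule.

Consider $\widehat m$. If $a>\widehat a$, the limit in (2.4) exceeds $4\gamma$, and (5.13) gives $\mathcal R\to\mu_2^2e^{4a}$. At $a=\widehat a$, the bias alone gives the required lower bound. If $a<\widehat a$ and $\gamma>0$, then $2\phi(q)/q<4\gamma$ throughout $[1,2]$, so $\mathcal R\to\infty$. If $\gamma=0$, the lower bound is (i). This proves (ii).

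Consider a separated product rule. If $a>\widetilde a_S$, then $\max_{[1,2]}\phi>4\gamma+\log S$, and (2.6) gives $\mathcal R\to\mu_2^2e^{4a}$. At $a=\widetilde a_S$, the bias again gives the lower bound. If $a<\widetilde a_S$ and $4\gamma+\log S>0$, then $\max_{[1,2]}\phi<4\gamma+\log S$, so $\mathcal R\to\infty$. If $4\gamma+\log S\le0$, the lower bound is (i). This proves (iii).

The Corollary follows by taking ratios and inserting $S=(5/8)^j$, $5/8$ and $5/16$. ∎
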